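# The Smallest Typical Set of Policy Sequences in Episodic Reinforcement Learning and its Relation to Return Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how small the typical set of policy sequences of a learning agent can be. The environment is an unknown episodic Markov decision process with $I$ states in $H$ layers and $J\ge2$ actions. Let $d=I(J-1)+1$. If the regret is sublinear uniformly over environments, then in some environment every set of policy sequences with probability above $1-1/d$ has at least $d$ elements. Conversely, with any prescribed probability below one, an agent can confine its entire infinite policy sequence to $d$ possibilities, each with regret $O(\sqrt n\log^3n)$ after $n$ episodes. The constant in this bound is exponential in $H$. We prove that exponential dependence is unavoidable for typical sets of size $d$ when the failure probability is at most $1/(8d^2)$. If only a nearly optimal policy is required, then for each fixed $k$, polynomially many episodes suffice to confine the output to $d$ policies and the whole policy sequence to $O(kH^{1/k}d)$ possibilities.

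**Keywords:** reinforcement learning, Markov decision process, typical set, return maximization, regret, list replicability

## 1 Introduction

A random source can be measured by the number of sequences needed to carry almost all of its probability (Shannon, 1948). Iwata, Ikeda, and Sakai (2006) applied this measure to reinforcement learning (RL). For a fixed policy in an ergodic Markov decision process (MDP), they showed that the typical set of empirical sequences grows exponentially. Its exponent, the stochastic complexity, is the sum of an entropy due to the policy and an entropy due to the environment. They interpreted randomized exploration as enlarging this set, and return maximization (RM) as shrinking it onto the best sequences.

Holding the policy fixed leaves out the variability caused by learning itself. The policies of a learning agent depend on noisy observations, so their sequence is random even if each policy is deterministic. This raises the question of how many policy sequences an agent needs in order to maximize its return in an unknown environment.

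We answer this question for episodic MDPs with $I$ states in $H$ layers and $J\ge2$ actions. For small failure probability the number is exactly
$$d=I(J-1)+1 .$$
It does not grow with the duration of learning, and it is compatible with regret of order $\sqrt n$, up to logarithms and a constant exponential in $H$. We also show what a larger typical set gains. With only $d$ sequences, the regret must stay linear for an exponentially long time in the worst case. With polynomially many, it can be sublinear with a polynomial constant.

In learning theory, having a small typical set of outputs is called list replicability (Dixon, Pavan, Vander Woude, & Vinodchandran, 2023; Chase, Moran, & Yehudayoff, 2023). The closest results are those of Chen, Pavan, Vinodchandran, Wang, and Yang (2025) on bandits, and those of Zhang et al. (2025) on MDPs, whose upper and lower bounds differ by polynomial factors. Section 4.3 gives the comparison. Our lower bounds follow the topological approach of this literature. Our agents use action elimination (Even-Dar, Mannor, & Mansour, 2006) and rounding with a random offset (Saks & Zhou, 1999; Impagliazzo, Lei, Pitassi, & Sorrell, 2022), which Esfandiari et al. (2023) combined for bandits. The main new step is to encode the whole course of learning by one real number for each suboptimal action. These numbers depend only on the environment, and an agent with small regret can measure each of them before it is needed.

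Section 2 gives the definitions. Section 3 determines the smallest typical set, and Section 4 relates its size to the efficiency of exploration. Section 5 concludes. Auxiliary results are stated in Appendix A, and the proofs are in Appendix B.

## 2 Preliminaries

The state set has $I$ elements and is partitioned into nonempty layers $\mathcal S_1,\dots,\mathcal S_H$. The action set $\mathcal A$ has $J\ge2$ elements in a fixed order. Rewards lie in a finite subset of $[0,1]$ containing $0$ and $1$. The agent knows these sets.

An episode starts at $s\in\mathcal S_1$ with probability $q(s)$. When the pair $e=(s,a)$ with $s\in\mathcal S_h$ is taken, a reward and a successor are drawn from a distribution depending only on $e$. The mean reward is $r(e)$. The successor is $s'\in\mathcal S_{h+1}$ with probability $p(s'|e)$, and with the remaining probability the episode ends. It always ends after layer $H$. These unknown distributions form the *environment*. We make no assumption on reachability or on the uniqueness of optimal actions.

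The optimal values and the gaps are
$$Q(e)=r(e)+\sum_{s'}p(s'|e)V(s'),\qquad V(s)=\max_aQ(s,a),\qquad \Delta(s,a)=V(s)-Q(s,a).$$
At most $d-1$ pairs have a positive gap.

A policy $\pi$ is an $I\times J$ stochastic matrix. Let $w_\pi(e)$ be the probability that it takes $e$ in an episode. Its *loss*, the optimal expected return minus its own, equals $\sum_ew_\pi(e)\Delta(e)$.

Before episode $t$, an agent chooses a policy $\pi_t$ as a measurable function of the past episodes and a private random variable. We call $(\pi_1,\pi_2,\dots)$ its *policy sequence*. The regret of this sequence is
$$R_n=\sum_{t=1}^n\sum_ew_{\pi_t}(e)\Delta(e).$$
The probability of an event determined by the first $n$ policies is a polynomial in the parameters of the environment, and hence is continuous in them.

**Definition 2.1 (Typical set)** *A set of policy sequences is $\delta$-typical in an environment if it contains the agent's policy sequence with probability at least $1-\delta$. For an agent that stops and outputs a policy, a $\delta$-typical set of outputs is defined in the same way.*

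A typical set may depend on the environment, but not on the agent's random variable. It meets every set of sequences whose probability exceeds $\delta$.

**Definition 2.2 (Return maximization)** *Let $g(n)=o(n)$. An agent achieves $(L,\delta,g)$-RM if, in every environment, it has a $\delta$-typical set of at most $L$ infinite policy sequences, each satisfying $R_n\le g(n)$ for all $n$.*

**Example 2.1** *Let $H=1$ and $J=2$, and let every reward be a fair coin. Suppose the agent acts uniformly at random for a while and then adopts the greedy policy, breaking ties at random. By symmetry, all $2^I$ deterministic policies are equally likely. A single policy update has thus made the typical set exponentially large.*

We write $x^+=\max\{x,0\}$ and $1/0=\infty$. Constants in $O(\cdot)$ are absolute from here on.

## 3 The Smallest Typical Set

We begin with the lower bound. It allows stochastic policies and agents that know the number of episodes in advance.

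**Theorem 3.1 (Lower bound on the number of typical sequences)** *Suppose that, for some $n$, an agent satisfies $\Pr(R_n\ge n/(IJ^2))\le1/d$ in every environment. Then there is an environment in which every value of $(\pi_1,\dots,\pi_n)$ has probability at most $1/d$. Every $\delta$-typical set there has at least $(1-\delta)d$ elements.*

*The same conclusion holds for the output of an agent that stops after a bounded number of episodes, if in every environment its output has loss below $1/(IJ^2)$ with probability at least $1-1/d$.*

The proof is in Appendix B.5. The main theorem attains this bound for the entire infinite sequence.

**Theorem 3.2 (Attainment of the lower bound)** *For every $\delta\in(0,1)$ there is an agent, using only deterministic policies, with the following property. In every environment it has a $\delta$-typical set of at most*
$$1+|\{e:\Delta(e)>0\}|\le d$$
*infinite policy sequences, and each of them satisfies, for all $n\ge1$,*
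$$R_n\le C\min\Big\{\sqrt n\,\log^3(2n),\ \ \log^7(2n)\sum_{e:\Delta(e)>0}\frac1{\Delta(e)}\Big\},\qquad C=(IJ)^{O(H)}\delta^{-3}.\tag{1}$$

This is proved in Appendix B.6. The order $\sqrt n$ cannot be improved even for unrestricted agents in bandit problems (Auer, Cesa-Bianchi, Freund, & Schapire, 2002). Together, the two theorems give the exact answer.

**Corollary 3.1 (Size of the smallest typical set)** *Let $0<\delta<1/d$. Some agent achieves $(L,\delta,g)$-RM for some $g(n)=o(n)$ if and only if $L\ge I(J-1)+1$.*

**Remark 3.1** *Under a given sequence of deterministic policies, the states determine the actions. Theorem 3.2 therefore gives a set of empirical sequences, of probability at least $1-\delta$, in which each state sequence is accompanied by at most $d$ action sequences. For the fixed randomized policies of Iwata et al. (2006), the corresponding factor is exponential in $n$.*

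### 3.1 Construction of the Agent

In this subsection, in Lemmas A.3 and A.4, and in Appendix B.6, all rewards are divided by $H$. Values and gaps then lie in $[0,1]$. This changes $C$ by a factor of at most $H^2$.

**Nominal Counts** For each level $j=0,1,\dots$ define, layer by layer,
$$\nu_j(s)=2^jq(s)\quad(s\in\mathcal S_1),\qquad m_j(s,a)=\min\Big\{\frac{\nu_j(s)}J,\frac1{\Delta(s,a)^2}\Big\},\qquad \nu_j(s')=\sum_em_j(e)p(s'|e).$$
These are the counts of an idealized agent that divides its visits equally and abandons each pair after $\Delta^{-2}$ trials. Induction on the layers gives
$$\nu_j(s)\le\nu_{j+1}(s)\le2\nu_j(s),\qquad \sum_{s\in\mathcal S_h}\nu_j(s)\le2^j.\tag{2}$$
The evidence against $e=(s,a)$ at level $j$ is $z_j(e)=\Delta(e)\sqrt{\nu_j(s)/J}$. The *lifetime* of $e$ is
$$\lambda(e)=\min_{i:\,z_i(e)>1}\Big\{i+\frac1{z_i(e)-1}\Big\},\qquad\min\emptyset=\infty .$$
The second term is needed because the evidence may stop growing when an earlier action is abandoned. Without it, the lifetime could jump from a finite value to infinity under an undetectable change of the environment.

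**Active Sets** For an offset $u\in(0,1)$, put $\theta_k(u)=1+1/(k-u)$ and
$$A_j(u)=\{e:\lambda(e)+u>j\}=\{e:z_i(e)<\theta_{j-i}(u)\text{ for all }0\le i<j\}.\tag{3}$$
These sets decrease with $j$ and contain every optimal pair. The set $A_0(u)$ contains all pairs.

Let $A$ be a set of pairs with at least one action at every state. For $c\in\mathcal A^H$, consider the policy that takes $c_h$ at $s\in\mathcal S_h$ if $(s,c_h)\in A$, and otherwise takes the first action that $A$ allows. The *cycle* of $A$ is the list of these $J^H$ policies in a fixed order.

**The Agent** Let $T$ be a multiple of $J^H$, specified in Appendix B.6, and let $T_j=T(j+1)^6$. The agent draws $u$ once, uniformly from $[1/4,1/2]$, and lets $\hat A_0$ contain all pairs. In stage $j=0,1,\dots$ it does the following.

1. For $i=0,\dots,j$, it repeats the cycle of $\hat A_i$ for $2^iT_j$ episodes.
2. From this stage alone it forms the empirical estimates $\hat q,\hat r,\hat p$, using zero for unvisited pairs. It computes $\hat z_0,\dots,\hat z_j$ in the estimated environment.
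3. It sets $\hat A_{j+1}=\{e:\hat z_i(e)<\theta_{j+1-i}(u)\text{ for all }i\le j\}$.

The set $\hat A_{j+1}$ contains the empirically optimal pairs, so its cycle is defined. We will show that $\hat A_j=A_j(u)$ for all $j$ with probability at least $1-\delta$.

## 4 The Role of the Typical Set in Exploration

The constant in (1) is exponential in $H$. In this section we show that the small typical set is responsible for this.

### 4.1 The Cost of a Nearly Minimal Typical Set

**Theorem 4.1 (Relationship between size and exploration time)** *Let $\ell\ge0$ be an integer, $L=d+\ell$, and $\delta\le1/(8L^2)$. If an agent achieves $(L,\delta,g)$-RM, then*
$$g(n)\ge\frac n2\qquad\text{for all }n\le\frac{J^{\lfloor(H-1)/(\ell+1)\rfloor}}{8L}.$$

The proof is in Appendix B.7. The agent must keep $d-1$ sequences in reserve for differences in reward that are too small to have been noticed yet. Only $\ell+1$ remain for adapting its exploration to the transitions.

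Take $\ell=0$, $\delta=1/(8d^2)$, and $I$ polynomial in $H$. Then any constant for which the conclusion of Theorem 3.2 holds is at least $J^{\Omega(H)}$ as $H$ grows.

### 4.2 Efficient Exploration with a Small Typical Set

We next consider agents that stop at a prescribed accuracy.

**Theorem 4.2 (Typical sets of efficient agents)** *Let $k\ge1$ be an integer and $\varepsilon,\delta\in(0,1)$. There is an agent that stops after $(IJ/(\varepsilon\delta))^{O(k)}$ episodes and outputs a deterministic policy, such that in every environment:*

1. *the output has a $\delta$-typical set of at most $d$ policies, each with loss at most $\varepsilon$;*
2. *the policy sequence, including the output, has a $\delta$-typical set of at most $d+kH^{1/k}IJ$ elements.*

*All the policies it executes may be taken to be deterministic.*

By Theorem 3.1, the first bound is exact when $\varepsilon<1/(IJ^2)$ and $\delta<1/d$. The second is then within a factor $1+2kH^{1/k}$ of the optimum. Combining our two agents gives a counterpart to Theorem 4.1.

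**Corollary 4.1 (RM with a polynomial constant)** *There is an absolute constant $\alpha<1$ such that, for every $\delta\in(0,1)$, some agent achieves $(L,\delta,g)$-RM with $L=O(dH^2\log(IJ))$ and $g(n)=(IJ/\delta)^{O(1)}n^\alpha$.*

These results are proved in Appendices B.8 and B.9.

### 4.3 Typical Sets and List Replicability

Zhang et al. (2025) consider $S$ states per step, $A$ actions, and horizon $H$, so that $I\le SH$ and $J=A$. Their lower bound on the list size is $\Omega(SAH)$. The upper bounds with polynomially many episodes compare as follows.

| Object confined to a list | Zhang et al. (2025) | Theorem 4.2 |
|---|---|---|
| Output policy | $O(S^2AH^2)$ | $SH(A-1)+1$ |
| Whole policy sequence | $O(S^3AH^3)$ | $O(kSAH^{1+1/k})$ for fixed $k$ |

Their results concern agents that stop, whereas Theorem 3.2 controls the regret along an infinite sequence.

For $J$-armed bandits with a given number of rounds, Chen et al. (2025) proved that $J$ sequences are necessary. They attained $J$ sequences with regret of order $n^{2/3}$, and regret of order $\sqrt n$ with $2^J$ or $O(J/\delta)$ sequences, up to logarithms in the regret. The case $I=H=1$ of Theorem 3.2 attains both at once.

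Finally, two runs of the agent of Section 3.1 that share $u$ execute the same infinite policy sequence with probability at least $1-2\delta$. This is replicability with shared randomness, which Eaton, Hussing, Kearns, and Sorrell (2023) and Karbasi, Velegkas, Yang, and Zhou (2023) studied for the output policy.

## 5 Conclusions

In episodic MDPs, RM with failure probability below $1/d$ requires a typical set of exactly $d=I(J-1)+1$ policy sequences in the worst case. Keeping to this number costs only logarithmic factors in the dependence of the regret on $n$, but it can cost an exponential factor in $H$. Additional typical sequences thus serve to make exploration efficient.

We have not determined whether the factor $kH^{1/k}$ in Theorem 4.2 can be removed, or whether $\alpha$ in Corollary 4.1 can be brought down to $1/2$. Environments without episodes are also not covered.

## A Related Theorems

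The first lemma is a form of the polytopal Sperner lemma (De Loera, Peterson, & Su, 2002), and its second part is Lebesgue's covering theorem. Let $P$ be the polytope of $I\times J$ stochastic matrices. It has dimension $d-1$, and its vertices are the deterministic policies $v$.

**Lemma A.1 (Covering)**

*(a) For each vertex $v$, let $\varphi_v\ge0$ be continuous on $P$, with $\varphi_v(x)=0$ whenever $x_{s,v(s)}=0$ for some $s$. If $\sum_v\varphi_v>0$ everywhere, then at some point at least $d$ of the $\varphi_v$ are positive.*

*(b) Suppose relatively open sets cover $[0,1]^k$ and no point lies in more than $k$ of them. Then one of them projects onto all of $[0,1]$ in some coordinate.*

**Lemma A.2 (Estimation)** *Suppose a fixed finite list of policies is executed, and the expected number of visits to $e$ is at least $m>0$. Then $\hat r(e)-r(e)$ and each $\sqrt{\hat p(s'|e)}-\sqrt{p(s'|e)}$ have mean square at most $2/m$. The same holds for $\sqrt{\hat q(s)}-\sqrt{q(s)}$ if there are at least $m$ episodes.*

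The next two lemmas concern Section 3.1. Fix $u\in[1/4,1/2]$. Let $W_i(e)$ be the average of $w_\pi(e)$ over the cycle of $A_i(u)$, and put $X_j(e)=\sum_{i\le j}2^iW_i(e)$.

**Lemma A.3 (Actual and nominal counts)** *For all $j$ and $e$,*
$$m_j(e)\le X_j(e)\le2(18J)^Hm_j(e).$$

**Lemma A.4 (Stability of the evidence)** *There is $B=(IJ)^{O(H)}$ with the following property. Let $0<\eta\le1/B$, and suppose that all the numbers*
$$2^{j/2}\big|\sqrt{\hat q(s)}-\sqrt{q(s)}\big|,\qquad\sqrt{m_j(e)}\,|\hat r(e)-r(e)|,\qquad\sqrt{m_j(e)}\,\big|\sqrt{\hat p(s'|e)}-\sqrt{p(s'|e)}\big|\tag{4}$$
*are at most $\eta$. Then $|\hat z_i(e)-z_i(e)|\le B\eta(1+z_i(e))$ for all $e$ and all $i\le j$.*

## B Proofs

### B.1 Proof of Lemma A.1

(a) Let $f(x)=\sum_v\varphi_v(x)v/\sum_v\varphi_v(x)\in P$. Then $f_{sa}(x)=0$ whenever $x_{sa}=0$. Given $y\in P$, apply Brouwer's theorem to the map
$$x_{sa}\mapsto\frac{x_{sa}+(y_{sa}-f_{sa}(x))^+}{1+c_s(x)},\qquad c_s(x)=\sum_a(y_{sa}-f_{sa}(x))^+ .$$
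At a fixed point, $(y_{sa}-f_{sa})^+=c_sx_{sa}$. If $c_s>0$, then $y_{sa}>f_{sa}$ where $x_{sa}>0$, and $y_{sa}\ge0=f_{sa}$ elsewhere. This is impossible because both rows sum to one. Hence every $c_s$ is zero and $f(x)=y$.

Thus $f$ is onto. Choose $y$ outside the finitely many convex hulls of at most $d-1$ vertices, each of which has dimension below $d-1$. At a preimage of $y$, at least $d$ of the $\varphi_v$ are positive.

(b) The connected components of the sets are relatively open, so finitely many of them cover the cube. If one meets two opposite facets, connectedness gives the claim. Otherwise assign to each component $U$ a vertex $v\in\{0,1\}^k$ such that $U$ misses all the facets $\{x_i=1-v_i\}$. Let $\varphi_v(x)$ be the sum of $\operatorname{dist}(x,[0,1]^k\setminus U)$ over the components assigned to $v$. Part (a), with $k$ rows and two columns, gives a point in $k+1$ components. These belong to distinct sets, a contradiction. ∎

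### B.2 Proof of Lemma A.2

The number $N$ of visits to $e$ is a sum of independent indicators, so
$$\mathrm E\frac1{N+1}=\int_0^1\mathrm E\,x^N\,dx\le\int_0^1\exp\{-(1-x)m\}\,dx\le\frac1m .$$
Given which episodes visit $e$, the outcomes at $e$ are independent and identically distributed. For $p>0$ we have $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$, and for $p=0$ we have $\hat p=0$. Each conditional mean square is therefore at most $\min\{1,1/N\}\le2/(N+1)$. The same calculation applies to $\hat q$. ∎

### B.3 Proof of Lemma A.3

Write $W_i(s)$ and $X_j(s)$ for the sums over actions. In a cycle, the probability of reaching $s\in\mathcal S_h$ does not depend on $c_h$. Hence $W_i(s)/J\le W_i(s,a)\le W_i(s)$ if $(s,a)\in A_i(u)$, and $W_i(s,a)=0$ otherwise.

Let $C_h=2(18J)^{h-1}$. We show by induction that $\nu_j(s)\le X_j(s)\le C_h\nu_j(s)$ on $\mathcal S_h$ for all $j$. This is clear for $h=1$. Assume it for $h$, let $e=(s,a)$ with $s\in\mathcal S_h$, and let $k$ be the largest level at most $j$ with $e\in A_k(u)$. Then
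$$\nu_k(s)/J\le X_k(e)=X_j(e)\le C_h\nu_k(s).$$

If $k=j$, the left side is at least $m_j(e)$. If $k<j$, then $z_i(e)>1$ for some $i\le k$, and so $\nu_k(s)/J>\Delta(e)^{-2}\ge m_j(e)$.

For the upper bound we have $\nu_k(s)\Delta(e)^2\le18J$. When $k=0$ this follows from (2). When $k\ge1$ it follows from (2) and $z_{k-1}(e)<\theta_1(u)\le3$. Since also $\nu_k\le\nu_j$, we get $\nu_k(s)\le18Jm_j(e)$.

Thus $m_j(e)\le X_j(e)\le C_{h+1}m_j(e)$. Multiplying by $p(s'|e)$ and summing over $e$ completes the induction. ∎

### B.4 Proof of Lemma A.4

By (2), the hypothesis at level $j$ implies it at every level $i\le j$. Fix such a level and omit it from the notation. For $e=(s,a)$ put
$$\sigma(s)=\sqrt{\nu(s)/J},\qquad\mu(e)=\sqrt{m(e)}=\min\{\sigma(s),1/\Delta(e)\}.$$
Then $z=\sigma\Delta$ and $\mu\le\sigma\le\mu(1+z)$. Hats denote the same quantities in the estimated environment. Define
$$b_{H+1}=0,\qquad b_h=3I+\sqrt{IJ}\,b_{h+1},\qquad B=6b_1(9\sqrt I)^{H-1}.$$

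**Values.** We show by backward induction that on layer $h$,
$$\mu(e)|\hat Q(e)-Q(e)|\le b_h\eta,\qquad\sigma(s)|\hat V(s)-V(s)|\le b_h\eta .$$
Write
$$\hat Q-Q=(\hat r-r)+\sum_{s'}(\hat p-p)\hat V+\sum_{s'}p\,(\hat V-V).$$
We have $|\hat p-p|\le2|\sqrt{\hat p}-\sqrt p|$ and $\mu(e)\sqrt{p(s'|e)}\le\sqrt J\sigma(s')$. Therefore
$$\mu|\hat Q-Q|\le\eta+2I\eta+\sqrt J\,b_{h+1}\eta\sum_{s'}\sqrt{p(s'|e)}\le b_h\eta .$$
The second claim is trivial if $\sigma(s)=0$. Otherwise $|\hat Q-Q|\le b_h\eta\max\{1/\sigma,\Delta\}$, where $b_h\eta\le1$. So every action satisfies $\hat Q\le V+b_h\eta/\sigma$, and an optimal action satisfies $\hat Q\ge V-b_h\eta/\sigma$. This proves the second claim.

With $\gamma=2b_1\eta\le1/3$, it follows that
$$\mu|\hat\Delta-\Delta|\le\gamma,\qquad\sigma|\hat\Delta-\Delta|\le\gamma(1+z).\tag{5}$$

**Counts.** Let $\kappa_h=(9\sqrt I)^{h-1}\gamma$, so that $\eta\le\gamma\le\kappa_h\le1/3$. We show by forward induction that $|\hat\sigma-\sigma|\le\kappa_h(1+\sigma)$ on layer $h$. For $h=1$ this follows from (4). Assume it for $h$, and write $\kappa=\kappa_h$.

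Put $\mu'=\min\{\sigma,1/\hat\Delta\}$. If $\sigma>0$, then (5) gives $|1/\mu'-1/\mu|\le\gamma/\mu$, and hence $|\mu'-\mu|\le2\gamma\mu$. The last inequality is trivial if $\sigma=0$. Taking the minimum with $1/\hat\Delta$ in
$$(1-\kappa)\sigma-\kappa\le\hat\sigma\le(1+\kappa)\sigma+\kappa$$
gives $|\hat\mu-\mu'|\le\kappa(1+\mu')$. Thus $|\hat\mu-\mu|\le4\kappa(1+\mu)$, and by (4),
$$\big|\hat\mu\sqrt{\hat p}-\mu\sqrt p\big|\le4\kappa(1+\mu\sqrt p+\eta)+\eta\le9\kappa(1+\mu\sqrt p).$$
Now $\sqrt J\sigma(s')$ is the Euclidean norm of $(\mu(e)\sqrt{p(s'|e)})_e$, a vector with at most $IJ$ entries. The triangle inequality gives
$$|\hat\sigma(s')-\sigma(s')|\le9\kappa(\sqrt I+\sigma(s'))\le\kappa_{h+1}(1+\sigma(s')).$$

**Evidence.** By (5) and $\hat\Delta\le1$,
$$|\hat z-z|\le\kappa_H(1+\sigma)\hat\Delta+\sigma|\hat\Delta-\Delta|\le3\kappa_H(1+z)=B\eta(1+z).\qquad∎$$

### B.5 Proof of Theorem 3.1

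For $x\in P$, consider the environment in which every episode visits a uniformly random state of each layer, whatever the actions. The pair $(s,a)$ pays $1$ with probability $x_{sa}$ and $0$ otherwise. Every state is visited with probability at least $1/I$, and $x_{sa}=0$ implies $\Delta(s,a)\ge1/J$.

Define a deterministic policy $v_n$ by
$$v_n(s)=\text{the first action $a$ with }\sum_{t\le n}\pi_t(a|s)\ge n/J.\tag{6}$$
If $x_{s,v_n(s)}=0$ for some $s$, then $R_n\ge n/(IJ^2)$. The continuous functions $\varphi_v(x)=(\Pr_x(v_n=v)-1/d)^+$ therefore satisfy the vanishing condition of Lemma A.1(a). At most $d-1$ of them can be positive at any point. By the lemma, they must all vanish at some $x$.

Since $v_n$ is a function of $(\pi_1,\dots,\pi_n)$, every such sequence has probability at most $1/d$ at this $x$. For an output policy, apply (6) to that single policy and argue in the same way. ∎

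### B.6 Proof of Theorem 3.2

Let $\tau(u)$ be the infinite policy sequence obtained by using $A_i(u)$ in place of $\hat A_i$ in every stage. We show that $\{\tau(u):1/4\le u\le1/2\}$ is the required set.

**Size.** By (3), $\tau(u)$ is determined by the integers $\lceil\lambda(e)+u\rceil$ for the pairs with finite lifetime. All these pairs have positive gap. Each integer is monotone in $u\in(0,1)$ and jumps at most once. So $\tau$ is constant on each of at most $1+|\{e:\Delta(e)>0\}|$ intervals that partition $(0,1)$.

**Probability.** Put $\delta'=\delta/(16d)$. Call $u$ *good* if it is farther than $\delta'$ from every jump point. It fails to be good with probability at most $8d\delta'=\delta/2$.

Let $\xi_j=\delta'/(8(j+1)^2)$ and $\eta_j=\xi_j/B$. Take $T$ to be the least multiple of $J^H$ with
$$T\ge\frac{1536\,I^2JB^2}{\delta\,\delta'^2}.$$
Then $T\le(IJ)^{O(H)}\delta^{-3}$.

Condition on a good $u$ and on a history before stage $j$ for which $\hat A_i=A_i(u)$ for all $i\le j$. By Lemma A.3, the expected number of visits to $e$ in stage $j$ is $T_jX_j(e)\ge T_jm_j(e)$. The stage has at least $2^jT_j$ episodes, and (4) consists of at most $3I^2J$ numbers. By Lemma A.2 and Markov's inequality, they are all at most $\eta_j$, except with probability at most
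$$\frac{6I^2J}{T_j\eta_j^2}\le\frac{\delta}{4(j+1)^2}.$$

Outside this exception, Lemma A.4 gives $|\hat z_i-z_i|\le\xi_j(1+z_i)$ for $i\le j$. For $1\le\theta\le3$, it follows that
$$\hat z_i\ge\theta\ \Rightarrow\ z_i\ge\theta-8\xi_j,\qquad\hat z_i<\theta\ \Rightarrow\ z_i<\theta+8\xi_j .$$
For $1\le k\le j+1$ we have $\theta_k(u)\le3$, and the derivative of $\theta_k$ on $(0,1)$ is at least $(j+1)^{-2}$. Hence
$$A_{j+1}(u-\delta')\subseteq\hat A_{j+1}\subseteq A_{j+1}(u+\delta').$$
Because $u$ is good, both outer sets equal $A_{j+1}(u)$. The exceptional probabilities sum over $j$ to less than $\delta/2$. The agent therefore executes $\tau(u)$ with probability at least $1-\delta$.

**Regret.** If $\Delta(e)>0$, the definition of $m_j$ and (2) give $m_j(e)\Delta(e)\le\min\{2^{j/2},1/\Delta(e)\}$. By Lemma A.3, the regret of $\tau(u)$ in stage $j$ is
$$T_j\sum_eX_j(e)\Delta(e)\le2(18J)^HT_j\sum_{e:\Delta(e)>0}\min\{2^{j/2},1/\Delta(e)\}.$$
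Suppose episode $n$ lies in stage $j$, so that $j\le\log_2n$. The second bound in (1) follows from $\sum_{i\le j}T_i\le T(j+1)^7$.

If $j\ge1$, then $n\ge2^{j-1}T_{j-1}\ge2^{j-7}T_j$. Hence
$$\sum_{i\le j}T_i2^{i/2}\le4T_j2^{j/2}\le4\sqrt{2^7Tn}\,(j+1)^3,$$
which gives the first bound. If $j=0$, then $R_n\le n\le\sqrt{Tn}$. ∎

### B.7 Proof of Theorem 4.1

Put $b=\lfloor(H-1)/(\ell+1)\rfloor$ and fix $1\le n\le J^b/(8L)$. In particular $b\ge1$. A *prefix* is a sequence of $n$ policies.

Call an array $c=(c_{ha})$, indexed by $h<H$ and $a\in\mathcal A$, *admissible* if $0<c_{ha}\le1$ and $\max_ac_{ha}=1$ for every $h$. The environment $M_c$ starts uniformly on $\mathcal S_1$ and pays no rewards. Action $a$ in layer $h$ leads to a uniformly random state of $\mathcal S_{h+1}$ with probability $c_{ha}$, and otherwise ends the episode.

A prefix is *heavy* for $c$ if its probability in $M_c$ exceeds $1/(2L)$. The hypothesis implies that every $c$ has a heavy prefix.

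**Step 1: at most $\ell+1$ prefixes are heavy for $c$.** Suppose that $\tau_0,\dots,\tau_{\ell+1}$ are distinct and heavy. For $x\in P$, change $M_c$ so that $(s,a)$ in layer $h$ pays $1$ with probability $\zeta(4J)^{-h}x_{sa}$. The chance of any payment in the first $n$ episodes is at most $n\zeta$. Fix $\zeta>0$ so small that each $\tau_i$ still has probability above $1/(2L)$ for all $x$.

The expected rewards after layer $h$ total at most $\zeta(4J)^{-h}/(2J)$. Thus $x_{sa}=0$ implies $\Delta(s,a)\ge\zeta(4J)^{-H}/(2J)$. Every policy reaches every state with probability at least $(\min c_{ha})^H/I$. Since $g(N)=o(N)$, there is $N\ge n$, independent of $x$, such that $R_N>g(N)$ whenever $x_{s,v_N(s)}=0$ for some $s$. Here $v_N$ is given by (6).

It follows that the functions
$$\varphi_v(x)=\big(\Pr\nolimits_x(\text{the prefix is }\tau_0\text{ and }v_N=v)-\delta\big)^+$$
satisfy the vanishing condition of Lemma A.1(a). The typical sequences with prefix $\tau_0$ have total probability above $1/(2L)-\delta\ge L\delta$. One of them has probability above $\delta$, so $\sum_v\varphi_v>0$.

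The lemma gives an $x$ at which $d$ disjoint sets of sequences with prefix $\tau_0$ each have probability above $\delta$. The other prefixes supply $\ell+1$ more such sets. A typical set must meet all $L+1$ of them, a contradiction.

**Step 2: one prefix is heavy for many environments.** Choose $\ell+1$ disjoint blocks of $b$ layers among $1,\dots,H-1$, and put $c_{ha}=1$ outside them. A *key* for a block specifies one action in each of its layers. The corresponding setting of the block has $c_{ha}=1$ for these actions and $c_{ha}=\zeta'$ for the others. Fix $\zeta'\in(0,1)$ with $(1+(J-1)\zeta')^b\le2$.

Every admissible setting of a block is joined by an admissible segment to the setting with all entries one. So for each block there is a continuous path of admissible settings through all its keys. Using one path parameter per block maps $[0,1]^{\ell+1}$ continuously to admissible arrays.

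The sets on which a given prefix is heavy form an open cover of this cube. By Step 1 and Lemma A.1(b), there are a prefix $\tau$ and a block such that, for every key of that block, $\tau$ is heavy for some $c$ having that key.

**Step 3: this prefix explores poorly.** Let $\bar\pi_h$ be the average row of a policy $\pi$ over $\mathcal S_h$. In $M_c$, this policy reaches $\mathcal S_H$ with probability at most
$$\prod_{h\text{ in the block}}\ \sum_a\bar\pi_h(a)c_{ha}.$$
The average of this product over all keys is at most $2J^{-b}$. Hence there is a $c$ for which $\tau$ is heavy and the sum $F$ of the probabilities that its $n$ policies reach $\mathcal S_H$ satisfies
$$F\le2nJ^{-b}\le\frac1{4L}.$$

Consider the event that the prefix is $\tau$ and none of the first $n$ episodes reaches $\mathcal S_H$. By a union bound, its probability in $M_c$ exceeds $1/(2L)-F>\delta$. Now change the environment so that every action in $\mathcal S_H$ pays $1$. The probability of the event is unchanged, so $\tau$ begins a typical sequence in the new environment. The optimal return there is $1$, and therefore $g(n)\ge n-F\ge n/2$. ∎

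### B.8 Proof of Theorem 4.2

We first define a policy sequence from the true environment and an offset $u\in(0,1)$, and then show that an agent can reproduce it. Truncating rarely reached states and selecting the first nearly optimal action are ideas of Zhang et al. (2025). We average over the truncation thresholds before rounding, so that the choice of threshold contributes nothing to the size of the typical set.

Put
$$\delta'=\frac{\delta}{4IJ(1+kH^{1/k})},\qquad\eta=\frac{\varepsilon\delta'}{8I^2H^2},\qquad\omega=\frac{\eta}{8IJ},\qquad\beta=\frac{2HJ}{\eta},\qquad m=\Big\lceil\frac{2I^3}{\omega\delta'}\Big\rceil,$$
$$\xi=\min\Big\{\frac{\eta}{3Hm},\ \frac{\omega\delta'}{2I^2H(2\beta H+1)}\Big\},\qquad t_h=(h+1)\eta .$$

**Truncation.** For $t>0$ define a set $K(t)$ layer by layer. Let $\rho_t(s)$ be the largest probability of reaching $s$ with all earlier states in $K(t)$, and put $s$ in $K(t)$ if $\rho_t(s)>t$. By induction, both $\rho_t(s)$ and $K(t)$ are nonincreasing in $t$. Under any policy, an episode leaves $K(t)$ with probability at most $It$, as we see by summing over the first state outside it.

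**Segments.** We use the digit decomposition of Fenwick (1994). For $2\le h\le H$, write $h-1$ with $k$ digits in base $\lceil H^{1/k}\rceil$. Replace its lowest nonzero digit by zero, and call the result $h^--1$. The *segment* of $h$ consists of the layers $h^-,\dots,h-1$.

Iterating $h\mapsto h^-$ reaches $1$ in at most $k$ steps. A given layer lies in at most $\lceil H^{1/k}\rceil-1$ segments for each position of the replaced digit, since the higher digits are determined by that layer. It thus lies in at most $kH^{1/k}$ segments.

**Exploratory policies.** Fix $h\ge2$ and let $\mathcal T_h=\{t_{h-1}+i\eta/m:1\le i\le m\}$. For $t\in\mathcal T_h$ and $s'\in\mathcal S_h$, let $Q^{t,s'}(e)$ be the largest probability of going from $e$ to $s'$ with all intermediate states in $K(t)$. Let $\pi^{t,s'}$ be the softmax policy with weights $\exp(\beta Q^{t,s'}(e))$. A softmax average is within $(\log J)/\beta$ of the maximum, so this policy falls short of the largest probability by at most $H(\log J)/\beta\le\eta/2$.

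For a pair $e$ in the segment of $h$, define
$$y_h(e)=\frac1m\sum_{t\in\mathcal T_h}\ \sum_{s\in\mathcal S_{h^-}\cap K(t)}\ \sum_{s'\in\mathcal S_h}\Pr\big(\pi^{t,s'}\text{, started at }s\text{, takes }e\text{ without leaving }K(t)\big).\tag{7}$$
Write $y_h(s)=\sum_ay_h(s,a)$. This function has three properties.

- On $\mathcal S_{h^-}$ it is at most $I$, and it vanishes outside $K(t_{h^-})$.
- On the later layers of the segment, $y_h(s)\le\sum_ey_h(e)p(s|e)$.
- For $s'\in\mathcal S_h\cap K(t_h)$, we have $\sum_ey_h(e)p(s'|e)\ge\eta/2$.

For the last property, note that $\rho_t(s')>\eta$ for every $t\in\mathcal T_h$. So for each such $t$, some starting state in (7) can reach $s'$ through $K(t)$ with probability above $\eta$.

Put $Y_h(e)=\lceil y_h(e)/\omega+u\rceil\ge1$. Let $\pi^{(1)}$ be uniform. Let $\pi^{(h)}$ agree with $\pi^{(h^-)}$ before layer $h^-$, be proportional to $Y_h$ on the segment, and be uniform from layer $h$ on.

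On the segment, $\pi^{(h)}(a|s)\ge y_h(s,a)/(y_h(s)+2J\omega)$. Let $f$ be the flow generated by $\pi^{(h)}$ from the initial masses $y_h(s)$ on $\mathcal S_{h^-}$. The last inequality gives
$$\sum_a(y_h(s,a)-f(s,a))^+\le(y_h(s)-f(s))^++2J\omega .$$
By the second property, a transition does not increase the total shortfall. The shortfall is thus at most $2IJ\omega=\eta/4$, and $f(s')\ge\eta/4$ on $\mathcal S_h\cap K(t_h)$.

By the first property, passing from $h^-$ to $h$ multiplies the guaranteed probability of reaching a retained state by at least $\eta/(4I)$. In layer one that probability exceeds $\eta$. Therefore
$$w_{\pi^{(h)}}(s,a)\ge w_0:=\frac\eta J\Big(\frac{\eta}{4I}\Big)^k\qquad\text{for }s\in\mathcal S_h\cap K(t_h).\tag{8}$$

**Output.** Let $\rho(s)$ be the largest probability of reaching $s$, and put $G(s,a)=\rho(s)\Delta(s,a)$. At each state the output takes the first action with $G(s,a)\le u\varepsilon/I$. Its loss is at most $\varepsilon$.

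As $u$ runs through $(0,1)$, at most $d-1$ of these comparisons change, each once. There are at most $kH^{1/k}IJ$ integers $Y_h(e)$, and each changes at most once. This gives both bounds on the size.

**The agent.** The agent draws $u$ uniformly from $(0,1)$. In phase $h=1,\dots,H$ it computes $\pi^{(h)}$ from its estimates of the earlier layers and executes it for $N$ episodes. It then estimates $r$ and $p$ in layer $h$, and also $q$ if $h=1$. Finally it computes the output from all its estimates.

Say that phase $h$ *succeeds* if these estimates have $\ell_1$ error at most $\xi$ for each pair at a state of $\mathcal S_h\cap K(t_h)$, and for $q$ if $h=1$. Suppose the true $\pi^{(h)}$ is executed. By (8), Lemma A.2, and Markov's inequality, some $N=(IJ/(\varepsilon\delta))^{O(k)}$ makes the probability of failure at most $\delta/(2H)$.

Call $u$ *good* if it is farther than $\delta'$ from every $IG(e)/\varepsilon$, and every $y_h(e)/\omega+u$ is farther than $\delta'$ from the integers. This fails with probability at most $\delta/2$. Assume that $u$ is good and that the phases before $h$ have succeeded.

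For $t\in\mathcal T_h$, the estimates are accurate on $K(t)$ in all layers before $h$, because $t>t_{h-1}$. If $\hat K(t)$ and $K(t)$ agree before one of these layers, then $|\hat\rho_t-\rho_t|\le H\xi$ on it. So the two sets agree before layer $h$ unless $|\rho_t(s)-t|\le H\xi$ for some $s$. Since $\rho_t(s)$ is nonincreasing and $2H\xi<\eta/m$, each state causes this exception for at most one $t\in\mathcal T_h$.

For every other $t$, the values $Q^{t,s'}$ on $K(t)$ are estimated within $H\xi$. The softmax rows are then within $2\beta H\xi$ in $\ell_1$, and each probability in (7) is within $H(2\beta H+1)\xi$. Hence
$$|\hat y_h(e)-y_h(e)|\le I^2\Big(\frac Im+H(2\beta H+1)\xi\Big)\le\omega\delta' .$$
The agent therefore computes $Y_h$, and by induction $\pi^{(h)}$, exactly.

Suppose all phases succeed. The number $Z(s,a)=\rho(s)Q(s,a)$ is the maximum over policies of the expected sum of mean rewards from $(s,a)$ onward, counted only in episodes that take $(s,a)$. Under any policy, couple the true and estimated state-action sequences. They agree and remain in $K(t_H)$, except with probability at most $It_H+H\xi$. Thus
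$$|\hat Z-Z|\le H(It_H+H\xi)+H\xi\le4IH^2\eta .$$
Since $G(s,a)=\max_{a'}Z(s,a')-Z(s,a)$, we get $|\hat G-G|\le\varepsilon\delta'/I$. The output is therefore computed exactly too. The total probability of failure is at most $\delta$.

**Deterministic policies.** For $U\in[0,1]^H$, let $\pi^U$ take at $s\in\mathcal S_h$ the $U_h$-quantile of $\pi(\cdot|s)$. For uniform $U$ we have $\mathrm E\,w_{\pi^U}=w_\pi$.

The agent's exploratory policies belong to a fixed set of at most $(I^2/\omega+2)^{IJ}$ elements. Take a net of the laws $(q,p)$ with $\ell_1$ radius $w_0/(8H)$ in each row. Its logarithmic size is $O(I^2J\log(IH/w_0))$, and replacing a law by a nearest net point changes each $w_\pi(e)$ by at most $w_0/8$. Hoeffding's inequality with tolerance $w_0/4$ and a union bound now give fixed vectors $U_1,\dots,U_N$, with $N$ still of the stated order, such that
$$\frac1N\sum_{i=1}^Nw_{\pi^{U_i}}(e)\ge w_\pi(e)-\frac{w_0}2$$
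for all these policies, all pairs, and all environments. Replace the $N$ executions of $\pi$ by $\pi^{U_1},\dots,\pi^{U_N}$. The proof above applies with $w_0/2$ in (8). ∎

### B.9 Proof of Corollary 4.1

Write the constant in (1) as $C_0\delta^{-3}$, and choose an integer $m=O(H\log(IJ))$ with $m\ge1$ and $2^{m/4}\ge C_0$. Draw one uniform $u\in(0,1)$.

In round $i=1,\dots,m$, run the agent of Theorem 4.2 with this $u$, with $k=1$, accuracy $2^{-i}$, and failure probability $\delta/(2m)$. After padding with a fixed policy, this takes $N_i=D2^{ci}$ episodes, where $D=(IJ/\delta)^{O(1)}$ and $c\ge1$ is an absolute integer. Then execute its output for $2^iN_i$ episodes. After round $m$, run the agent of Theorem 3.2 with offset $(1+u)/4$ and failure probability $\delta/2$.

With probability at least $1-\delta$, every part executes the sequence determined by the environment and $u$. Each round is constant on $O(dH)$ intervals of $u$, and the last part on at most $d$ intervals. The common refinement has $O(mdH)$ intervals, which gives $L$.

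On each of these sequences, round $i$ has regret at most $(H+1)N_i$. If round $i$ has begun by episode $n$, then $n\ge2^{(c+1)(i-1)}$. So the rounds contribute $O(HDn^{c/(c+1)})$. In the last part $n\ge2^m$, so $C_0\le n^{1/4}$, and that part contributes $O(\delta^{-3}n^{3/4}\log^3(2n))$. We may take $\alpha=\max\{c/(c+1),4/5\}$. ∎
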